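# Robust Estimation of Moment Condition Models over Total Variation Neighborhoods: A Threshold for the Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evdokimov, Kitamura, and Otsu (2009) give the minimax mean squared error $(1+4r^2)B^*$ for moment condition models when every block of $M$ consecutive observations has a law within Hellinger distance $r\sqrt{M/n}$ of the model. This paper asks whether their theory extends to total variation, which admits far more gross errors. Let the moment function and its derivative have $\eta>2$ moments under the model. Let the model and the data have strong mixing coefficients at most $Ak^{-\gamma}$, where $\gamma>\eta/(\eta-2)$, and let $M=n^{\mu+o(1)}$ with $\mu<1$. The answer changes at $\mu^*=(\gamma+\eta)/\{\gamma(\eta-1)\}$. Above $\mu^*$, a trimmed GMM estimator has worst-case asymptotic risk at most $(1+2\pi r^2)B^*$, with no moment condition on the perturbed data. No estimator does better when the baseline is IID, or is Markov with a transition density bounded above and below. Below $\mu^*$, no estimator is uniformly $\sqrt n$-consistent in linear instrumental variable models. For these models we find the exponent of the minimax rate, which is not monotone in $\mu$.

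*Keywords:* Blocking, Gross Errors, Minimax Lower Bound, Strong Mixing, Total Variation.

*JEL Classification Number:* C14.

## 1. Introduction

The value of a robustness guarantee depends on the perturbations it covers. For moment condition models with time series data, Evdokimov, Kitamura, and Otsu (2009), henceforth EKO, let the law of each block of length $M$ move by $r\sqrt{M/n}$ in Hellinger distance. Their theorem states that the blockwise minimum Hellinger distance estimator is minimax within a class of asymptotically linear estimators. They choose this distance because it gives the largest neighborhoods among the $\alpha$-divergences. Even so, it leaves little room for gross errors. If outliers outside the support of the model arrive independently, a sample may contain only about $r^2$ of them. The total variation neighborhood of the same radius contains the Hellinger neighborhood and admits about $r\sqrt{n/M}$. This paper studies when the theory survives this enlargement.

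To formalize the problem, let $(X_t)_{t\in\mathbb Z}$ take values in $\mathcal X\subset\mathbb R^d$. For a process law $Q$, write $Q^{(k,t)}$ for the law of $(X_t,\dots,X_{t+k-1})$, dropping $t$ under stationarity. Write $\alpha_Q(k)$ for its strong mixing coefficient at lag $k$, taken as a supremum over time. A stationary baseline $P_0$ satisfies

$$E_{P_0}[g(X_t,\theta_0)]=0,\qquad g:\mathcal X\times\Theta\to\mathbb R^m,\quad\Theta\subset\mathbb R^p. \tag{1.1}$$

The target is a scalar $\tau(\theta)$, and the sample $X_1,\dots,X_n$ is drawn from a perturbed law. Put

$$G=E_{P_0}\frac{\partial g(X_0,\theta_0)}{\partial\theta'},\qquad \Omega=\sum_{k\in\mathbb Z}E_{P_0}[g(X_0,\theta_0)g(X_k,\theta_0)'],\qquad \Sigma=G'\Omega^{-1}G,$$

and let $B^*=\dot\tau'\Sigma^{-1}\dot\tau$, where $\dot\tau=\partial\tau(\theta_0)/\partial\theta$.

Suppose that $\eta$ moments are bounded under the model and that mixing coefficients are at most $Ak^{-\gamma}$. We show that the critical block length is $n^{\mu^*}$, where

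$$\mu^*=\frac{\gamma+\eta}{\gamma(\eta-1)}. \tag{1.2}$$

For blocks that are longer by a power of $n$, the enlargement raises the bound on squared bias by the factor $\pi/2$ and leaves the variance unchanged. This bound is exact at IID and suitable Markov baselines. For shorter blocks, the enlargement destroys $\sqrt n$-consistency in linear instrumental variable models. Both lower bounds apply to all estimators.

The Hellinger theory originates with Beran (1977), and Kitamura, Otsu, and Evdokimov (2013) develop it for IID moment condition models. Sueishi (2026) proves minimax bounds over all estimators for unperturbed time series. Total variation neighborhoods are classical in parametric models (Huber, 1968; Rieder, 1994), and our constant $\sqrt{2\pi}$ is the one familiar from Gaussian location. Under an $\eta$-th moment bound alone, however, an outlier fraction $\epsilon$ costs $\epsilon^{1-1/\eta}$ rather than $\epsilon$; see, for example, the discussion in Minsker and Ndaoud (2021). Qiao and Valiant (2018) show that corruption of independent batches of size $M$ costs only $\epsilon/\sqrt M$ for discrete distributions. Forneron (2023) and Lovas and Tukora (2026) treat outliers in dependent data. To our knowledge, none of these works gives the threshold (1.2) or an exact risk over total variation neighborhoods of blocks.

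The main difficulty is the size of the radius. Block sums are nearly Gaussian, but the error of the normal approximation is typically of order $M^{-1/2}$. This exceeds $\sqrt{M/n}$ whenever $M\ll\sqrt n$, a barrier that also appears in the analysis of block means by Minsker (2019) and Minsker and Ndaoud (2021). We therefore compare the two block laws with each other, and use sub-blocks to show that differences in higher cumulants cannot conceal a difference in means. The expansion we use is an iteration in the manner of Stein (1972) and Tikhomirov (1980). Götze and Hipp (1983) and Lahiri (1996) give Edgeworth expansions under other conditions. The exponent $1+1/\mu^*$ is the one in the Fuk–Nagaev inequality of Rio (2017, Chapter 6). Rare long excursions, which drive our second lower bound, are a standard source of counterexamples under mixing (Doukhan, Massart, and Rio, 1994).

## 2. The Estimator

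**Definition 2.1.** The total variation distance is $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$.

By the Cauchy–Schwarz inequality, $\mathrm{TV}\le H$, where $H^2=\int(dP^{1/2}-dQ^{1/2})^2$ as in EKO.

Define the envelope and the trimmed sample moment by

$$F(x)=\sup_{\theta\in\Theta}\Big\{|g(x,\theta)|+\Big|\frac{\partial g(x,\theta)}{\partial\theta'}\Big|\Big\},\qquad \bar g(\theta)=\frac1n\sum_{t=1}^n g(X_t,\theta)\,\mathbb I\{F(X_t)\le h\},$$

where $h=h_n\to\infty$. EKO use trimming of this kind as a device in their proofs. Here it is part of the procedure.

Let $\tilde\theta$ minimize $|\bar g(\theta)|^2$ over $\Theta$. Set $\tilde g_t=g(X_t,\tilde\theta)\mathbb I\{F(X_t)\le\log n\}$ and $b_n=\lceil\log\log n\rceil$, and define

$$\hat\Omega=\frac1n\sum_{1\le s,t\le n,\ |s-t|\le b_n}\tilde g_s\tilde g_t',\qquad \hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\ \bar g(\theta)'\hat\Omega^{-1}\bar g(\theta).$$

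If $\hat\Omega$ is not positive definite, replace it by the identity. Thus $\hat\theta$ is the two-step GMM estimator of Hansen (1982) with trimmed moments. It does not use $r$.

## 3. Main Results

Fix constants $r>0$, $A>0$, $\eta>2$ and $\gamma>\eta/(\eta-2)$, and put $\epsilon_n=r\sqrt{M/n}$.

**Definition 3.1.** For a stationary $P$, let $\mathcal V_n(P)$ be the set of process laws $Q$ such that

(i) $\mathrm{TV}(Q^{(M,t)},P^{(M)})\le\epsilon_n$ for every $t$;

(ii) $\alpha_Q(k)\le Ak^{-\gamma}$ for every $k\ge1$.

We make three comments.

(1) Condition (i) weakens the Hellinger condition of EKO. As in their paper, $Q$ need not be stationary.

(2) Condition (ii) is a uniform, polynomial version of their condition $\sum_k\alpha_Q(k)^{1-2/\eta}<\infty$. The requirement $\gamma>\eta/(\eta-2)$ is equivalent to $\mu^*<1$.

(3) Their moment condition on $Q$ is dropped. For example, start from a $P$ satisfying (ii), and replace each observation by an arbitrary fixed value, independently with probability $\epsilon_n/M$. The resulting law lies in $\mathcal V_n(P)$.

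**Assumption 3.1.**

(i) $P_0$ is strictly stationary, $\sup_kk^\gamma\alpha_{P_0}(k)<A$, and $E_{P_0}F(X_0)^\eta<A$.

(ii) $\Theta$ is compact and convex, and $\theta_0\in\operatorname{int}\Theta$ is the unique solution of (1.1).

(iii) $g$ is measurable, and $g(x,\cdot)$ is continuously differentiable on $\Theta$ for every $x$.

(iv) $G$ has full column rank and $\Omega$ is positive definite.

(v) $\tau$ is continuously differentiable near $\theta_0$, and $\dot\tau\ne0$.

(vi) $M=n^{\mu+o(1)}$ for some $\mu\in[0,1)$.

The next assumption is needed only for Theorem 3.3 (i). It holds for every IID baseline.

**Assumption 3.2.** Under $P_0$ the process is Markov. Its transition density with respect to the marginal law is bounded and bounded away from zero.

Since we allow all estimators, the center of the neighborhood must be allowed to move. Otherwise the constant $\tau(\theta_0)$ would have zero risk.

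**Definition 3.2.** A sequence $(P_n,\theta_n,Q_n)$ is *admissible* if $\mathrm{TV}(P_n^{(k)},P_0^{(k)})\to0$ for every $k$ and, for all large $n$:

(i) $P_n$ is stationary, $\alpha_{P_n}(k)\le Ak^{-\gamma}$ for all $k$, and $E_{P_n}F(X_0)^\eta\le A$;

(ii) $\theta_n\in\Theta$ and $E_{P_n}g(X_0,\theta_n)=0$;

(iii) $Q_n\in\mathcal V_n(P_n)$.

The risk of a sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ is

$$\mathcal R(T)=\lim_{\kappa\to\infty}\ \sup_{\text{admissible sequences}}\ \limsup_{n\to\infty}E_{Q_n}\big[\kappa\wedge n(T_n-\tau(\theta_n))^2\big].$$

Our first result concerns long blocks.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $\mu>\mu^*$.*

*(i) If Assumption 3.2 holds, then every sequence of estimators satisfies $\mathcal R(T)\ge(1+2\pi r^2)B^*$.*

*(ii) Let $h=n^\beta$, where*

$$\frac1{2(\eta-1)}<\beta<\frac{\mu\gamma}{2(\gamma+\eta)}. \tag{3.1}$$

*Then $\mathcal R(\tau(\hat\theta))\le(1+2\pi r^2)B^*$.*

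The interval (3.1) is nonempty exactly when $\mu>\mu^*$. The second result shows that this restriction is intrinsic. Put

$$\omega_n=\min\big\{(M/n)^{1/2},\ (nM)^{-\gamma/(2\gamma+2)}\big\},\qquad \rho_n=\omega_n^{1-1/\eta}.$$

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and $\mu\le\mu^*$.*

*(i) Let $x=(y,w,z)$, with $y$ ranging over $\mathbb R$, and let $g(x,\theta)=z(y-w'\theta)$. There is a $c>0$ such that, for every sequence of estimators, some admissible sequence with $Q_n=P_0$ satisfies*

$$Q_n\{|T_n-\tau(\theta_n)|\ge c\rho_n\}\ge1/2\quad\text{for all large }n.$$

*In particular, if $M=o(n^{\mu^*})$, then $\mathcal R(T)=\infty$ for every $T$.*

*(ii) For general $g$, let $h=\omega_n^{-1/\eta}$. Then $\tilde\theta-\theta_n=O_p(n^\delta\rho_n)$ along every admissible sequence, for every $\delta>0$.*

**Discussion.**

(1) In linear models the minimax rate is therefore $n^{-e(\mu)+o(1)}$ for $\mu\le\mu^*$, where

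$$e(\mu)=\frac{\eta-1}{2\eta}\max\Big\{1-\mu,\ \frac{\gamma(1+\mu)}{\gamma+1}\Big\}.$$

This exponent falls until $\mu=1/(2\gamma+1)$ and then rises, reaching $1/2$ at $\mu^*$. While a disturbance can outlast a block, a longer block only increases the radius. Once disturbances fit inside a block, a longer block forces them to be rarer.

(2) EKO require $M^3/n\to0$ in their condition (5.2). If $\eta\le4$, then $\mu^*>1/3$ for every $\gamma$. With four moments and their block lengths, the extension to total variation is thus impossible in linear models, whatever the estimator. With more moments it can be possible at those block lengths. For instance, $\eta=\gamma=10$ gives $\mu^*=2/9$.

(3) Both theorems remain true if the condition $\sup_tE_QF(X_t)^\eta\le A$ is added to Definition 3.1, because the lower bounds use only such laws. Under this condition and (3.1), trimming changes $\bar g$ and its derivative by $O_p(h^{1-\eta})=o_p(n^{-1/2})$, uniformly in $\theta$. Theorem 3.3 (ii) then also holds with $h=\infty$.

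(4) At $\mu=\mu^*$ we determine only the exponent of the rate. The trimming levels use knowledge of $\eta$ and $\gamma$. We do not claim that the constant in Theorem 3.3 is exact at baselines that violate Assumption 3.2.

The upper bounds are proved in three steps. We first approximate the log characteristic function of a trimmed block sum by a polynomial whose coefficients are sums of local terms. We then use sub-blocks to show that the coefficients of order three and higher nearly agree under $P_n$ and $Q_n$. Finally, a bounded odd test function isolates the difference in means.

## 4. Appendix

**Notation.** $C$ denotes a constant that does not depend on $n$, and $Z$ is standard normal. An interval is a finite set of consecutive integers.

We use the following standard results.

- If $U$ and $V$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, then $|E[UV]-EU\,EV|\le16\alpha\|U\|_\infty\|V\|_\infty$ for complex variables. For real variables, $|\mathrm{Cov}(U,V)|\le12\alpha^{1-2/\eta}\|U\|_\eta\|V\|_\eta$ (Davydov, 1968).
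- Consider a centered triangular array with stationary rows, uniformly bounded $\eta$-th moments, and mixing coefficients at most $Ak^{-\gamma}$. If the variances of its normalized row sums converge to $\sigma^2>0$, then these sums converge in law to $N(0,\sigma^2)$ (Rio, 1995, Corollary 1).

### 4.1. Trimming

Fix an admissible sequence. Uniform integrability gives $\sup_{|f|\le F}|E_{P_n}f-E_{P_0}f|\to0$. Hence $\theta_n\to\theta_0$ by Assumption 3.1 (ii).

For real functions $f_n$ with $|f_n|\le F$, write

$$Y_t=f_n(X_t)\mathbb I\{F(X_t)\le h\},\qquad S_I=\sum_{t\in I}Y_t,\qquad S_n=S_{[1,n]},\qquad D=\lceil h^{\eta/\gamma}\rceil.$$

Markov's inequality and the covariance inequalities give

$$|E_{P_n}Y_t-E_{P_n}f_n|\le Ah^{1-\eta},\qquad \sum_s|\mathrm{Cov}_{P_n}(Y_s,Y_t)|\le C. \tag{4.1}$$

Under both $P_n$ and $Q_n$,

$$\sum_{s:|s-t|>D}|\mathrm{Cov}(Y_s,Y_t)|\le Ch^2D^{1-\gamma}\le Ch^{2-\eta+\eta/\gamma}\to0. \tag{4.2}$$

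Let $\varphi_I^P$ and $\varphi_I^Q$ be the characteristic functions of $S_I$ under $P_n$ and $Q_n$. By (4.1), there is a $c_*>0$ such that

$$|\varphi_I^P(u)|\ge1-\tfrac12u^2\mathrm{Var}_{P_n}S_I\ge\tfrac12\qquad\text{for }|u|\le c_*|I|^{-1/2}. \tag{4.3}$$

Now take $f_n=v'g(\cdot,\theta_n)$ with $|v|=1$. For any $h\to\infty$, each autocovariance of $Y_t$ under $P_n$ converges to that of $v'g(X_t,\theta_0)$ under $P_0$, by total variation convergence and uniform integrability. Davydov's inequality supplies a summable bound, so

$$|I|^{-1}\mathrm{Var}_{P_n}S_I\to v'\Omega v\quad\text{whenever }|I|\to\infty. \tag{4.4}$$

Lemma 5.1 below attaches real coefficients $c_1(I),\dots,c_K(I)$ to each law. We write $\Delta_j(I)$ for the coefficient under $Q_n$ minus the coefficient under $P_n$. In particular, $\Delta_1(I)=E_{Q_n}S_I-E_{P_n}S_I$.

### 4.2. Key Lemmas

**Lemma 4.1.** *Under the conditions of Theorem 3.3 (ii), the following hold along every admissible sequence.*

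*(i) If $|f_n|\le F$, then $E_{Q_n}S_n-nE_{P_n}f_n=O(\sqrt n)$ and $\mathrm{Var}_{Q_n}S_n=\mathrm{Var}_{P_n}S_n+o(n)=O(n)$.*

*(ii) If $f_n=v'g(\cdot,\theta_n)$ with $|v|=1$, and $\sigma^2=v'\Omega v$, then*

$$n^{-1}\mathrm{Var}_{Q_n}S_n\to\sigma^2,\qquad \limsup_n n^{-1/2}|E_{Q_n}S_n|\le\sqrt{2\pi}\,r\sigma.$$

*Proof.* By (3.1), $h^{1-\eta}=o(n^{-1/2})$, and $Dh\le n^{-\delta}\sqrt M$ for some $\delta>0$ and all large $n$. Fix $K\ge3$ with $K\delta>\beta+1$. If $|J|\le M$ and $u_0=O(M^{-1/2})$, the error term in Lemma 5.2 for the interval $J$ is

$$\zeta=O\big(\sqrt M\,(h^{1-\eta}+hn^{-K\delta})\big)=o(\epsilon_n). \tag{4.5}$$

Fix $\lambda\in(0,1]$. Apply Lemma 5.2 with $u_0=c_*(\lambda M)^{-1/2}$, using (4.3). For all large $n$,

$$|\Delta_j(J)|\le C(\lambda M)^{j/2}\epsilon_n\qquad\text{whenever }|J|\le\lambda M,\ 1\le j\le K. \tag{4.6}$$

The constant $C$ does not depend on $\lambda$.

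1\. We prove (i). Split $[1,n]$ into at most $2n/M$ intervals of length at most $M$. Summing (4.6) with $j=1$ gives $\Delta_1([1,n])=O(\sqrt n)$. Together with (4.1), this proves the statement about the mean.

Next split $[1,n]$ into intervals with lengths between $M/4$ and $M/2$. Since $D=o(M)$, Lemma 5.1 (iii) applies, and (4.6) gives $\Delta_2([1,n])=O(n\epsilon_n)=o(n)$. By (4.2), $c_2([1,n])$ differs from $\mathrm{Var}\,S_n$ by $o(n)$ under each law. This proves (i). The variance statement in (ii) follows from (4.4).

2\. Let $I=I_n$ be any sequence of intervals of length $M$. For fixed $N\ge3$, split $I$ into $N$ intervals whose lengths differ by at most one. For large $n$, the union of two adjacent pieces has length at most $3M/N$. Lemma 5.1 (iii) and (4.6) give

$$|\Delta_j(I)|\le2NC(3M/N)^{j/2}\epsilon_n.$$

Since $N$ is arbitrary,

$$\Delta_j(I)=o(M^{j/2}\epsilon_n)\qquad\text{for }3\le j\le K. \tag{4.7}$$

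3\. Let $f_n$ be as in (ii), and put $d_j=\Delta_j(I)/(\sigma\sqrt M)^j$. The numbers $d_1$ and $d_2$ are real, and they are $O(\epsilon_n)$ by (4.6). By (4.1), $E_{P_n}S_I=o(\sqrt M)$. Hence (4.4) and the central limit theorem give

$$\varphi_I^P\big(z/(\sigma\sqrt M)\big)\to e^{-z^2/2},$$

uniformly on compact sets of $z$. Lemma 5.2 therefore applies with $u_0$ equal to any fixed multiple of $M^{-1/2}$. Combining it with (4.5) and (4.7), we obtain for each fixed $z$

$$\log\frac{\varphi_I^Q}{\varphi_I^P}\Big(\frac z{\sigma\sqrt M}\Big)=izd_1-\frac{z^2d_2}2+o(\epsilon_n).$$

Exponentiate, subtract one, multiply by $\varphi_I^P$, and take imaginary parts. This yields

$$(E_{Q_n}-E_{P_n})\sin\frac{zS_I}{\sigma\sqrt M}=d_1ze^{-z^2/2}+o(\epsilon_n)=d_1E[Z\sin(zZ)]+o(\epsilon_n).$$

Let $\psi$ be a finite linear combination of sine functions with $|\psi|\le1$. The expectations of $\psi(S_I/(\sigma\sqrt M))$ under the two laws differ by at most $2\epsilon_n$. Consequently

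$$|d_1|\,|E[Z\psi(Z)]|\le(2+o(1))\epsilon_n.$$

The Fejér means of an odd square wave are such functions. By taking the period and then the order large, we make $E[Z\psi(Z)]$ arbitrarily close to $E|Z|=\sqrt{2/\pi}$. Since $I_n$ was arbitrary,

$$\sup_{|I|=M}|\Delta_1(I)|\le(\sqrt{2\pi}+o(1))\,\sigma\sqrt M\,\epsilon_n.$$

Sum this bound over $\lfloor n/M\rfloor$ disjoint blocks. The leftover interval contributes $O(\sqrt M\epsilon_n)=o(\sqrt n)$ by (4.6). Also $E_{P_n}S_n=o(\sqrt n)$ by (4.1). This proves (ii). ∎

**Lemma 4.2.** *Under the conditions of Theorem 3.4 (ii), if $|f_n|\le F$, then $S_n/n-E_{P_n}f_n=O_p(n^\delta\rho_n)$ under $Q_n$ for every $\delta>0$.*

*Proof.* We have $h^{1-\eta}=h\omega_n=\rho_n$, so the trimming bias in (4.1) is $O(\rho_n)$. It remains to bound $\Delta_1([1,n])$ and $\mathrm{Var}_{Q_n}S_n$.

1\. Suppose that $\omega_n=\sqrt{M/n}$. Then $|E_{Q_n}Y_t-E_{P_n}Y_t|\le2h\epsilon_n=2r\rho_n$. Since $\gamma>1$, we also have $\mathrm{Var}_{Q_n}S_n\le Cnh^2\le Cn^2\rho_n^2$.

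2\. Suppose that $\omega_n<\sqrt{M/n}$. Then $M\omega_n^{1+1/\gamma}=\sqrt{M/n}$. It follows that $D\le M$, and that $Dh$ lies between $\sqrt{nM}\rho_n$ and twice this number. Moreover, $\mu\le\mu^*$ implies $\sqrt n\rho_n\ge n^{-o(1)}$.

Take $u_0=n^{-\delta}/(Dh)$ and $K\ge\max\{3,1/\delta\}$. Then $u_0\sqrt M\to0$, so (4.3) applies to intervals with $|J|\le M$. For these intervals $\zeta\le Cu_0Mh\omega_n\le C\epsilon_n$. Lemma 5.2 gives

$$|\Delta_1(J)|\le Cn^\delta M\rho_n,\qquad |\Delta_2(J)|\le Cn^{2\delta}nM\rho_n^2.$$

By (4.1) and (4.2), $\mathrm{Var}_{Q_n}S_J\le CM+Cn^{2\delta}nM\rho_n^2$.

Split $[1,n]$ into blocks of length $M$ and a final remainder. Bound the covariances of adjacent pieces by the Cauchy–Schwarz inequality, and the other covariances by (4.2). We obtain

$$|\Delta_1([1,n])|\le Cn^{1+\delta}\rho_n,\qquad \mathrm{Var}_{Q_n}S_n\le Cn^{2+2\delta}\rho_n^2.$$

Chebyshev's inequality completes the proof in both cases. ∎

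### 4.3. Proof of Theorem 3.3

**Proof of (i).** Take the family $(P_{n,u},\theta_{n,u})$ and its information $\mathcal I$ from Lemma 5.4. Fix $0<b<r\sqrt{2\pi/\mathcal I}$. For each $u$, both sequences $(P_{n,u\pm b},\theta_{n,u\pm b},P_{n,u})$ are admissible. They generate the same data.

For $\kappa\ge4b^2$, put $\kappa'=(\sqrt\kappa-b)^2$. Considering the cases $|x|\le\sqrt{\kappa'}$ and $|x|>\sqrt{\kappa'}$ separately shows that

$$\tfrac12\{\kappa\wedge(x-b)^2+\kappa\wedge(x+b)^2\}\ge b^2+\kappa'\wedge x^2.$$

Apply this inequality to $x=\sqrt n(T_n-\tau(\theta_0))-u$. Under $P_{n,u}$, one of the two admissible choices has expected loss at least

$$b^2+E_{P_{n,u}}[\kappa'\wedge x^2]-o(1).$$

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, in a locally asymptotically normal family with information $\mathcal I$,

$$\sup_{\mathcal U\text{ finite}}\liminf_n\max_{u\in\mathcal U}E_{P_{n,u}}[\kappa'\wedge x^2]\ge E[\kappa'\wedge(Z^2/\mathcal I)].$$

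For a finite $\mathcal U$, choosing the worst $u$ and the worst sign at each $n$ gives an admissible sequence. Hence $\mathcal R(T)\ge b^2+1/\mathcal I$. Let $b\uparrow r\sqrt{2\pi/\mathcal I}$, and then let $\mathcal I\to1/B^*$.

**Proof of (ii).** Fix an admissible sequence. Lemma 4.1 (i) verifies the hypothesis of Lemma 5.3 and gives $\bar g(\theta_n)=O_p(n^{-1/2})$. By Lemma 5.3, $\tilde\theta-\theta_n=O_p(n^{-1/2})$ and $\hat\Omega\to_p\Omega$. A second application gives

$$\sqrt n\{\tau(\hat\theta)-\tau(\theta_n)\}=-\sqrt n\,v'\bar g(\theta_n)+o_p(1),\qquad v=\Omega^{-1}G\Sigma^{-1}\dot\tau.$$

Here $v'\Omega v=B^*$. By Lemma 4.1 (ii), applied to $v/|v|$, the leading term has second moment at most $(1+2\pi r^2)B^*+o(1)$. The function $\kappa\wedge x^2$ is bounded and Lipschitz, so the $o_p(1)$ term does not affect the limit. ∎

### 4.4. Proof of Theorem 3.4

**Proof of (i).** Let $c_0>0$ be a small constant, and put $\ell=\lceil\omega_n^{-1/\gamma}\rceil$ and $p_n=c_0\omega_n/\ell$. Draw $(X_t)$ from $P_0$. Independently, draw IID Bernoulli($p_n$) variables $\chi_t$, and set $\xi_t=\max_{0\le j<\ell}\chi_{t-j}$. Then

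$$c_0\omega_n/2\le E\xi_t\le c_0\omega_n.$$

Put $a=\dot\tau/|\dot\tau|$. Let $P_n^*$ be the law of the stationary process

$$X_t^*=\big(y_t+\omega_n^{-1/\eta}\xi_tw_t'a,\ w_t,\ z_t\big).$$

By independence, $P_n^*$ satisfies the moment condition at $\theta_n^*=\theta_0+\omega_n^{-1/\eta}(E\xi_t)a$. Thus $\tau(\theta_n^*)-\tau(\theta_0)\ge2c\rho_n$ for some $c>0$ and all large $n$. We check that $(P_n^*,\theta_n^*,P_0)$ is admissible.

1\. Since $F(X_t^*)\le F(X_t)(1+\omega_n^{-1/\eta}\xi_t)$, we have

$$EF(X_t^*)^\eta\le(1+2^\eta c_0)E_{P_0}F^\eta.$$

This is at most $A$ when $c_0$ is small.

2\. The mixing coefficient of $(\xi_t)$ vanishes at lags $k\ge\ell$. Outside an event of probability at most $\ell p_n$, the sequence $(\xi_t)_{t\ge1}$ agrees with a function of $(\chi_t)_{t\ge1}$. So at lags $k<\ell$ the coefficient is at most $c_0\omega_n\le c_0k^{-\gamma}$. Mixing coefficients are subadditive over independent processes (Bradley, 2005, Theorem 5.1). Hence

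$$\alpha_{P_n^*}(k)\le\alpha_{P_0}(k)+c_0k^{-\gamma}\le Ak^{-\gamma}$$

when $c_0$ is small.

3\. A block of length $k$ is altered with probability at most $(k+\ell)p_n$. This tends to zero for fixed $k$. For $k=M$ it is at most

$$c_0(M\omega_n^{1+1/\gamma}+\omega_n)\le2c_0\sqrt{M/n}\le\epsilon_n,$$

provided $c_0\le r/2$.

The sequence $(P_0,\theta_0,P_0)$ is also admissible. On every sample, $T_n$ is at distance at least $c\rho_n$ from one of $\tau(\theta_0)$ and $\tau(\theta_n^*)$. For one of the two targets this occurs with $P_0$-probability at least $1/2$. Choosing that target for each $n$ proves the first claim.

Finally, $\sqrt n(M/n)^{(\eta-1)/(2\eta)}\to\infty$ for every $M\ge1$, and

$$\sqrt n\,(nM)^{-\frac{\gamma(\eta-1)}{2\eta(\gamma+1)}}=(n^{\mu^*}/M)^{\frac{\gamma(\eta-1)}{2\eta(\gamma+1)}}.$$

So $M=o(n^{\mu^*})$ implies $\sqrt n\rho_n\to\infty$, and therefore $\mathcal R(T)=\infty$.

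**Proof of (ii).** Since $\rho_n$ is polynomially small, Lemma 4.2 verifies the hypothesis of Lemma 5.3. It also gives $\bar g(\theta_n)=O_p(n^\delta\rho_n)$. Apply Lemma 5.3 with the identity weight. ∎

## 5. Auxiliary Lemmas

**Lemma 5.1.** *Let $Y_t=f(X_t)$ with $|f|\le h$, under a possibly nonstationary law with mixing coefficients $\alpha(k)$. Fix integers $D\ge1$ and $K\ge3$. Let $\varphi_I$ be the characteristic function of $S_I=\sum_{t\in I}Y_t$. There are real numbers $c_1(I),\dots,c_K(I)$ with the following properties.*

*(i) $c_1(I)=ES_I$ and $c_2(I)=\sum_{s,t\in I,\,|s-t|\le D}\mathrm{Cov}(Y_s,Y_t)$.*

*(ii) Put $L_I(u)=\sum_{j=1}^Kc_j(I)(iu)^j/j!$. For real $u$ with $|u|\le1/(2Dh)$,*

$$|\varphi_I'(u)-\varphi_I(u)L_I'(u)|\le C_K|I|h\{\alpha(D)+(|u|Dh)^K\},$$

*where $C_K$ depends only on $K$.*

*(iii) If $I$ is split into consecutive intervals $J_1,\dots,J_N$, $N\ge2$, each of length at least $2KD$, then*

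$$c_j(I)=\sum_{l=1}^{N-1}c_j(J_l\cup J_{l+1})-\sum_{l=2}^{N-1}c_j(J_l).$$

*Proof.* Fix $t\in I$, and let $T_k$ be the sum of $Y_s$ over $s\in I$ with $|s-t|\le kD$. For complex $z$, define

$$W_0=Y_t,\qquad W_k=(W_{k-1}-EW_{k-1})(1-e^{-zT_k}).$$

The variable $W_k$ depends only on the $X_s$ with $|s-t|\le kD$. Since $|T_k|\le3kDh$, induction gives

$$|W_k|\le C_Kh(|z|Dh)^k\qquad\text{for }|z|\le1/(Dh),\ k\le K. \tag{5.1}$$

The function $a_t(z)=\sum_{k=0}^{K-1}EW_k$ is entire and is real on the real axis. Define

$$c_j(I)=\sum_{t\in I}a_t^{(j-1)}(0).$$

We have $a_t(0)=EY_t$ and $a_t'(0)=\mathrm{Cov}(Y_t,T_1)$, which proves (i).

For (ii), take $z=iu$. The definition of $W_k$ gives the identity

$$E[W_{k-1}e^{iuS_I}]=\varphi_I(u)EW_{k-1}+E[(W_{k-1}-EW_{k-1})e^{iu(S_I-T_k)}]+E[W_ke^{iuS_I}].$$

In the middle term, the exponential factors into a function of the past and a function of the future. Both have modulus one, and both are separated from $W_{k-1}$ by more than $D$ periods. Applying the covariance inequality first to the future and then to the past bounds this term by $C_Kh\alpha(D)$.

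Sum the identity over $k=1,\dots,K$, and use (5.1) for $W_K$. This gives

$$|E[Y_te^{iuS_I}]-\varphi_I(u)a_t(iu)|\le C_Kh\{\alpha(D)+(|u|Dh)^K\}.$$

By (5.1), $|a_t|\le C_Kh$ on the disc of radius $1/(Dh)$. Cauchy's estimates show that replacing $a_t(iu)$ by its Taylor polynomial of degree $K-1$ costs at most $C_Kh(|u|Dh)^K$. Summing over $t$ and using $\varphi_I'(u)=i\sum_{t\in I}E[Y_te^{iuS_I}]$ proves (ii).

For (iii), note that $a_t$ depends on $I$ only through its intersection with $[t-(K-1)D,\,t+(K-1)D]$. This range meets at most two of the pieces. Let $t\in J_l$ with $1<l<N$, and suppose that its range misses $J_{l+1}$. Then $t$ makes the same contribution to $I$ as to $J_{l-1}\cup J_l$. Its contributions to $J_l\cup J_{l+1}$ and to $J_l$ cancel. The case in which the range misses $J_{l-1}$ is symmetric. A point in an end piece appears in exactly one term on the right, with the same contribution as to $I$. ∎

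**Lemma 5.2.** *In the setting of Lemma 5.1, let $P$ and $Q$ have mixing coefficients at most $Ak^{-\gamma}$. Suppose that their laws of $(X_t)_{t\in I}$ are within total variation $\epsilon$. Let $0<u_0\le1/(2Dh)$, and suppose that $|\varphi_I^P|\ge a$ on $[-u_0,u_0]$, where $a>0$ and $a\ge4\epsilon$. Put*

$$\zeta=u_0|I|h\{D^{-\gamma}+(u_0Dh)^K\}.$$

*Then*

$$\sup_{|u|\le u_0}\Big|\log\frac{\varphi_I^Q(u)}{\varphi_I^P(u)}-\sum_{j=1}^K\Delta_j(I)\frac{(iu)^j}{j!}\Big|\le C\zeta,\qquad |\Delta_j(I)|\le Cu_0^{-j}(\epsilon+\zeta),$$

*where $C$ depends only on $K$, $A$ and $a$.*

*Proof.* We have $|\varphi_I^Q-\varphi_I^P|\le2\epsilon\le a/2$. So $|\varphi_I^Q|\ge a/2$ on $[-u_0,u_0]$. The principal logarithm of the ratio is smooth there and has modulus at most $4\epsilon/a$.

Divide the inequality in Lemma 5.1 (ii) by $|\varphi_I|$ under each law, subtract, and integrate from zero. This gives the first bound. It follows that the polynomial is bounded by $C(\epsilon+\zeta)$ on $[-u_0,u_0]$. The second bound follows by rescaling to $[-1,1]$, since all norms on polynomials of degree at most $K$ are equivalent. ∎

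**Lemma 5.3.** *Suppose that Assumption 3.1 holds. Consider an admissible sequence along which $S_n/n\to_pE_{P_0}f$ for every fixed $f$ with $|f|\le F$.*

*(i) If $W_n\to_pW$, where the matrices are positive definite, then any minimizer $\check\theta$ of $\bar g(\theta)'W_n\bar g(\theta)$ satisfies*

$$\check\theta-\theta_n=-\{(G'WG)^{-1}G'W+o_p(1)\}\,\bar g(\theta_n).$$

*(ii) If $\mu>0$ and $\tilde\theta-\theta_n=O_p(n^{-1/2})$, then $\hat\Omega\to_p\Omega$.*

*Proof of (i).* Apply the hypothesis to the components of $g$ and $\partial g/\partial\theta'$, and to half their oscillations over small balls in $\Theta$. The $P_0$-means of these oscillations tend to zero with the radius, by dominated convergence. A finite covering of $\Theta$ shows that $\bar g$ and its derivative converge uniformly in probability to their $P_0$ counterparts.

Identification then gives $\check\theta\to_p\theta_0$. The first-order condition holds with probability approaching one, and

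$$\bar g(\check\theta)=\bar g(\theta_n)+\{G+o_p(1)\}(\check\theta-\theta_n).$$

Substituting this into the first-order condition gives the result.

*Proof of (ii).* Replacing $\tilde\theta$ by $\theta_n$ changes $\hat\Omega$ by $O_p(b_nn^{-1/2}\log^2n)$. After this replacement, each entry is an average of terms that are bounded by $Cb_n\log^2n$ and depend on at most $2b_n+1$ consecutive observations. Its variance under $Q_n$ is $O(b_n^3n^{-1}\log^4n)$.

Since $2b_n+1\le M$ for large $n$, its means under $Q_n$ and $P_n$ differ by $O(\epsilon_nb_n\log^2n)=o(1)$. Under $P_n$, the trimmed moment function has mean $O((\log n)^{1-\eta})$, which contributes $o(1)$ after summation over the lags. The sum of the autocovariances tends to $\Omega$ by the argument for (4.4). ∎

**Lemma 5.4.** *Suppose that Assumptions 3.1 and 3.2 hold and $M\to\infty$. There are numbers $\mathcal I$ arbitrarily close to $1/B^*$, each with a family $(P_{n,u},\theta_{n,u})_{u\in\mathbb R}$ such that, for fixed $u$ and $u'$:*

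*(i) $(P_{n,u},\theta_{n,u},P_{n,u})$ is admissible, and $\sqrt n\{\tau(\theta_{n,u})-\tau(\theta_0)\}\to u$;*

*(ii) the laws of $(X_1,\dots,X_n)$ are locally asymptotically normal in $u$, with information $\mathcal I$;*

*(iii) $\mathrm{TV}(P_{n,u}^{(M)},P_{n,u'}^{(M)})=\{|u-u'|\sqrt{\mathcal I/(2\pi)}+o(1)\}\sqrt{M/n}$.*

*Proof.* Let $\nu$ be the marginal law of $P_0$, $k(x,y)$ its transition density, and $\Pi$ its transition operator. By Assumption 3.2 and Doeblin's contraction, the operator

$$Uf=\sum_{j\ge0}\Pi^j(f-\nu f)$$

is bounded on $L^1(\nu)$ and on $L^2(\nu)$. Put $g_0=g(\cdot,\theta_0)$ and $q(x,y)=Ug_0(y)-\Pi Ug_0(x)$. The variables $q(X_{t-1},X_t)$ are martingale differences. They differ from $g_0(X_t)$ by telescoping terms, so their covariance matrix is $\Omega$.

Truncate $q$ and subtract its conditional mean given $x$. This gives a bounded function $s(x,y)$ with conditional mean zero that is as close to $q$ in $L^2$ as we wish. In particular, we may take $\Gamma=E_{P_0}[qs']$ to be invertible.

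For small $\lambda\in\mathbb R^m$, let $\Pi_\lambda$ have transition density $k(1+\lambda's)$, and let $\nu_\lambda$ be its stationary law. Then

$$\nu_\lambda f-\nu f=\nu_\lambda(\Pi_\lambda-\Pi)Uf.$$

The operator $\Pi_\lambda-\Pi$ is linear in $\lambda$ and has norm $O(|\lambda|)$ on $L^1(\nu)$. Iterating the identity expresses $d\nu_\lambda/d\nu$ as a convergent power series in $\lambda$ with values in $L^\infty(\nu)$. Hence $d\nu_\lambda/d\nu=1+O(|\lambda|)$ uniformly. The map $(\lambda,\theta)\mapsto\nu_\lambda g(\cdot,\theta)$ is continuously differentiable, with partial derivatives $\Gamma$ and $G$ at $(0,\theta_0)$.

By the implicit function theorem, there is a $\lambda(\theta)$ near zero that solves the moment condition for each $\theta$ near $\theta_0$. Put $a=\Sigma^{-1}\dot\tau/B^*$ and $\theta_{n,u}=\theta_0+ua/\sqrt n$. Let $P_{n,u}$ be the stationary chain with

$$\lambda=\lambda(\theta_{n,u})=u\lambda_1/\sqrt n+o(n^{-1/2}),\qquad \lambda_1=-\Gamma^{-1}Ga.$$

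Define $\mathcal I=E_{P_0}(\lambda_1's)^2$. As $s\to q$, we have $\mathcal I\to a'\Sigma a=1/B^*$.

The finite-dimensional laws converge in total variation, and $E_{P_{n,u}}F^\eta\to E_{P_0}F^\eta<A$. The mixing coefficients obey a common geometric bound, by Doeblin's condition. At each fixed lag they converge to those of $P_0$, because for a Markov chain they depend only on the law of a pair of observations. The strict inequality in Assumption 3.1 (i) therefore gives the required mixing bound for large $n$. Since $\dot\tau'a=1$, part (i) follows.

The likelihood ratio of $j$ observations with respect to $P_0$ is

$$\frac{d\nu_\lambda}{d\nu}(X_1)\prod_{t=2}^j(1+\lambda's_t),\qquad s_t=s(X_{t-1},X_t).$$

For $j=n$, a second-order expansion of its logarithm, the ergodic theorem, and the central limit theorem give (ii).

For $j=M$, orthogonality of martingale differences shows that the ratio equals $1+\lambda'\sum_ts_t$, up to an error with $L^2$ norm $O(M/n+n^{-1/2})=o(\sqrt{M/n})$. The distance in (iii) is therefore

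$$\frac{|u-u'|}{2\sqrt n}\,E_{P_0}\Big|\sum_{t=2}^M\lambda_1's_t\Big|+o(\sqrt{M/n}).$$

By the central limit theorem and uniform integrability, the expectation equals $(1+o(1))\sqrt{2\mathcal IM/\pi}$. This proves (iii). ∎
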